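\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\stm}[1]{\par\medskip\noindent\textbf{#1: }}
\newcommand{\pf}{\par\smallskip\noindent\textbf{Proof : }}
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}
\title{A short proof of the bi-convex characterization of Nash equilibria and of the convergence of its algorithm.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yaji and Bhatnagar showed that the Nash equilibria of a finite normal form game correspond to the global minima of a biconvex, invex function on a product of simplices, and that projected gradient descent with diminishing step sizes approaches the set of its partial optima. We give a short proof of the whole result. It uses calculus, the defining inequality of a projection and, for the existence of an equilibrium, Brouwer's theorem. It treats their three objective functions together and allows any positive step sizes that tend to zero and have infinite sum. We also give a $2\times2$ game in which, for small steps and a relatively open set of initial points, the algorithm stays away from the Nash equilibrium.
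\end{abstract}

\section{Introduction}
Every finite game has a Nash equilibrium \cite{nash}, and the Nash equilibria are exactly those correlated, or coarse correlated, equilibria that are product distributions. Yaji and Bhatnagar \cite{yb} turned this into an optimization problem. Their variables are a mixed strategy profile and a joint distribution. Their objective penalizes profitable deviations, and also any failure of the joint distribution to be the product of the profile. Their main result has two parts. First, the objective is biconvex, and its zeros, its global minima and the feasible points where its gradient vanishes are all equal to the Nash equilibrium profiles \cite[Theorems 3.2 and 5.1, Section 4]{yb}. Second, projected gradient descent, with step sizes that are square summable but not summable, converges to the set of partial optima \cite[Section 6]{yb}.

In \cite{yb} the first part is obtained by eliminating the players one at a time from nested sums, and by studying each penalty and its gradient separately. The second part uses the o.d.e.\ method. This requires the well-posedness of a projected dynamical system, a theorem comparing the iterates with its trajectories, the directional derivative of the projection and an invariance argument.

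We know of no other proof of the whole result, but its convergence part is an instance of known facts in optimization. The textbook proof for a constant step \cite[Theorem 10.15]{beck} does not apply when the steps vanish. For vanishing steps the standard argument shows, by contradiction, that a Lipschitz measure of stationarity cannot cross between two levels infinitely often. Bertsekas and Tsitsiklis \cite{bt} give it without constraints. Li and Milzarek \cite[Theorem 2.1, Corollary 3.6]{lm} allow constraints and noise, and take the gradient of a Moreau envelope as the measure. Frankel, Garrigos and Peypouquet \cite{fgp} use the Kurdyka--\L ojasiewicz inequality instead, with a bound on the ratio of consecutive steps.

Our proof is shorter for three reasons.
\begin{itemize}
\item Where the product penalty vanishes, the ratio of the joint distribution to the product distribution depends on no player's action, so it equals $1$. Changing one coordinate at a time in a ratio is the idea of Brook's lemma \cite{brook}.
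\item All three objectives have one algebraic form, from which biconvexity, smoothness and Euler's identity can be read off. The use of this identity for invexity is due to \cite[Lemma 4.5]{yb}, where it is computed in coordinates.
\item The first slow step after a late iterate starts close to that iterate, so we may pass to the limit in the projection inequality itself. No o.d.e., envelope, measure of stationarity or pair of levels is needed. The path length estimate behind this is the one used in crossing arguments \cite{bt,lm}, and looking for an almost stationary point nearby is in the spirit of Ekeland's principle \cite{ekeland}.
\end{itemize}

Section 2 fixes the notation. Section 3 finds the zeros of the objective functions and section 4 gives their analytic properties. The two parts of the main result are Theorem 5.1 in section 5 and Theorem 6.1 in section 6, where the proof ends. Section 7 holds two supplements, and section 8 concludes.

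\section{Definitions and notations.}
A finite game $\Gamma$ has players $i\in I=\{1,\dots,N\}$, finite nonempty action sets $A^i$ and utilities $u^i:A\to\mathbb{R}$, where $A=\prod_iA^i$. Let $\Sigma^i$ and $\Sigma_C$ be the probability simplices on $A^i$ and on $A$. Put $\Sigma=\prod_i\Sigma^i$ and $K=\Sigma\times\Sigma_C$. We write $a=(a^i,a^{-i})$ for $a\in A$, $x=(\pi,p)$ for $x\in K$, and $t_+=\max\{t,0\}$. The letters $b,c$ range over the actions of the player under discussion. Let $p^{-i}(a^{-i})=\sum_bp(b,a^{-i})$ and
\begin{gather*}
u^i(p)=\sum_au^i(a)p(a),\qquad u^i(b,p^{-i})=\sum_{a^{-i}}u^i(b,a^{-i})p^{-i}(a^{-i}),\\
u^i(\pi^i,p^{-i})=\sum_b\pi^i(b)u^i(b,p^{-i}).
\end{gather*}

For $\pi\in\Sigma$ the product distribution $q=P(\pi)$ is given by $q(a)=\prod_i\pi^i(a^i)$. We put $u^i(\pi)=u^i(q)$ and $u^i(b,\pi^{-i})=u^i(b,q^{-i})$. Since $q^{-i}(a^{-i})=\prod_{k\ne i}\pi^k(a^k)$,
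\begin{equation}\label{prod}
q(a)=\pi^i(a^i)\,q^{-i}(a^{-i})\qquad\text{and}\qquad u^i(\pi)=\sum_b\pi^i(b)\,u^i(b,\pi^{-i}).
\end{equation}
We call $\pi$ a \textbf{Nash equilibrium} if $u^i(b,\pi^{-i})\le u^i(\pi)$ for all $i$ and $b$. The pair $(\pi,P(\pi))$ is then a \textbf{Nash equilibrium profile}.

A function $V(\pi,p)$ is \textbf{biconvex} if it is convex in $\pi$ and in $p$ separately. A point $x\in K$ is a \textbf{partial optimum} if $V(x)\le V(y)$ whenever $y\in K$ differs from $x$ only in $\pi$ or only in $p$. As in \cite{yb}, $V$ is \textbf{invex} if the points of $K$ at which the full gradient $\nabla V$ vanishes are exactly its global minima on $K$.

The Euclidean projection $H_D$ onto a nonempty compact convex set $D$ is continuous and satisfies
\begin{equation}\label{proj}
\langle z-H_D(z),\,y-H_D(z)\rangle\le0\qquad\text{for all }y\in D.
\end{equation}
Brouwer's theorem says that every continuous map from such a set $D$ to itself has a fixed point.

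\section{Objective functions and their zeros.}
The penalties introduced in \cite{yb} are
\begin{align*}
f(\pi,p)&=\sum_{i,a}\big(p(a)-\pi^i(a^i)p^{-i}(a^{-i})\big)^2,\\
C_1(p)&=\sum_{i,b}\big(u^i(b,p^{-i})-u^i(p)\big)_+^2,\\
C_2(p)&=\sum_{i,b,c}\Big(\sum_{a^{-i}}\big(u^i(c,a^{-i})-u^i(b,a^{-i})\big)p(b,a^{-i})\Big)_+^2,\\
B(\pi,p)&=\sum_{i,b}\big(u^i(b,p^{-i})-u^i(\pi^i,p^{-i})\big)_+^2.
\end{align*}
These formulas make sense on the whole Euclidean space containing $K$. From now on $V$ is any one of $f+C_1$, $f+C_2$ and $f+B$. The first lemma identifies its zeros.

\stm{Lemma 3.1} A point $(\pi,p)\in K$ is a zero of $V$ iff it is a Nash equilibrium profile.
\pf Let $q=P(\pi)$. By \eqref{prod}, $f(\pi,q)=0$. Conversely, suppose that $f(\pi,p)=0$. Then $p$, like $q$, vanishes outside the product set $S=\prod_i\operatorname{supp}\pi^i$. On $S$ the ratio
\[
\frac{p(a)}{q(a)}=\frac{p^{-i}(a^{-i})}{q^{-i}(a^{-i})}
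\]
does not depend on $a^i$. This holds for every $i$, so the ratio is constant. Both distributions have mass $1$, so $p=q$.

At $p=q$, \eqref{prod} gives
\[
C_1=B=\sum_{i,b}\big(u^i(b,\pi^{-i})-u^i(\pi)\big)_+^2,\qquad
C_2=\sum_{i,b,c}\pi^i(b)^2\big(u^i(c,\pi^{-i})-u^i(b,\pi^{-i})\big)_+^2.
\]
The first sum vanishes iff $\pi$ is a Nash equilibrium. The second vanishes iff each $\pi^i$ is supported on the maximizers of $u^i(\cdot,\pi^{-i})$, which by \eqref{prod} is the same condition.\done

\section{Properties of the objective functions.}
The next lemma contains all the analytic facts that we need about $V$.

\stm{Lemma 4.1} $V$ is biconvex and continuously differentiable, $\nabla V$ is Lipschitz on $K$ with some constant $L>0$, and
\begin{equation}\label{euler}
\langle\nabla_pV(\pi,p),\,p\rangle=2V(\pi,p).
\end{equation}
\pf Since $t^2=t_+^2+(-t)_+^2$, $V$ is a finite sum of terms $r_+^2$, where each $r$ is a polynomial that is affine in $\pi$ and linear in $p$. The function $t_+^2$ is convex with derivative $2t_+$. So each term is biconvex, and its gradient $2r_+\nabla r$ is continuous and, on $K$, a product of bounded Lipschitz functions. Finally, $V(\pi,tp)=t^2V(\pi,p)$ for $t>0$, and differentiating at $t=1$ gives \eqref{euler}.\done

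\section{Optimization problems.}
Consider the linearly constrained problem
\[
\min\ V(\pi,p)\qquad\text{subject to}\qquad(\pi,p)\in K.
\]
The choices $V=f+C_1$ and $V=f+B$ give the problems $O.P.1$ and $O.P.2$ of \cite{yb}. Here is the first part of the main result.

\stm{Theorem 5.1} For every finite game, the biconvex function $V$ has minimum value $0$ on $K$, and the following are equivalent for $x\in K$.
\begin{itemize}
\item[(a)] $x$ is a Nash equilibrium profile.
\item[(b)] $V(x)=0$.
\item[(c)] $x$ is a global minimum of $V$ on $K$.
\item[(d)] $\nabla V(x)=0$.
\end{itemize}
In particular, $V$ is invex.
\pf Lemma 3.1 is (a)$\Leftrightarrow$(b). Since $V\ge0$ on the whole space, (b) implies (d), and \eqref{euler} gives the converse.

The minimum value and (b)$\Leftrightarrow$(c) follow once a Nash equilibrium is known to exist. This is Nash's theorem, and we include its known proof by projection (see \cite{gps}). Let $w(\pi)=(u^i(b,\pi^{-i}))_{i,b}$. By Brouwer's theorem, $\pi=H_\Sigma(\pi+w(\pi))$ for some $\pi\in\Sigma$. By \eqref{proj}, $\langle w(\pi),\sigma-\pi\rangle\le0$ for all $\sigma\in\Sigma$. Taking for $\sigma$ the profile $\pi$ with $\pi^i$ replaced by the pure action $b$ gives $u^i(b,\pi^{-i})\le u^i(\pi)$.\done

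\section{Projected gradient descent and its convergence.}
Starting from any $x_0\in K$, the algorithm computes
\begin{equation}\label{alg}
x_{n+1}=H_K\big(x_n-\alpha_n\nabla V(x_n)\big),\qquad\text{where}\quad\alpha_n>0,\quad\alpha_n\to0,\quad\sum_n\alpha_n=\infty.
\end{equation}
The step sizes of \cite{yb} are square summable, so they are included. Here is the second part of the main result.

\stm{Theorem 6.1} Every limit point of the sequence \eqref{alg} is a partial optimum of $V$. Hence, as $K$ is compact, the distance from $x_n$ to the set of partial optima tends to $0$.
\pf Let $v_n=(x_{n+1}-x_n)/\alpha_n$ be the velocity of step $n$. Then \eqref{proj} reads
\begin{equation}\label{vi}
\langle\nabla V(x_n)+v_n,\,y-x_{n+1}\rangle\ge0\qquad\text{for all }y\in K.
\end{equation}
The choice $y=x_n$ gives $\langle\nabla V(x_n),v_n\rangle\le-\|v_n\|^2$. So, once $\alpha_n\le1/L$,
\begin{equation}\label{desc}
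\begin{split}
V(x_{n+1})-V(x_n)&=\int_0^{\alpha_n}\langle\nabla V(x_n+tv_n),v_n\rangle\,dt\\
&\le\int_0^{\alpha_n}(Lt-1)\|v_n\|^2\,dt\le-\tfrac12\alpha_n\|v_n\|^2.
\end{split}
\end{equation}
Since $V\ge0$, the series $\sum_k\alpha_k\|v_k\|^2$ converges. Choose positive numbers $\varepsilon_n\to0$ with $\sum_{k\ge n}\alpha_k\|v_k\|^2\le\varepsilon_n^2$.

Because $\sum_k\alpha_k=\infty$, there is a first index $m=m(n)\ge n$ with $\|v_m\|\le\varepsilon_n$. For $n\le k<m$ we have $\|v_k\|>\varepsilon_n$, so
\[
\|x_m-x_n\|\le\sum_{n\le k<m}\alpha_k\|v_k\|\le\frac1{\varepsilon_n}\sum_{n\le k<m}\alpha_k\|v_k\|^2\le\varepsilon_n.
\]
Thus, if $x_n\to x^*$ along a subsequence, then along it $v_m\to0$ and $x_m,x_{m+1}\to x^*$. Passing to the limit in \eqref{vi} at the index $m$, we get
\begin{equation}\label{stat}
\langle\nabla V(x^*),\,y-x^*\rangle\ge0\qquad\text{for all }y\in K.
\end{equation}
If $y$ differs from $x^*$ only in $\pi$ or only in $p$, then $V$ is convex on the segment joining them, and \eqref{stat} gives $V(y)\ge V(x^*)$.\done

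\section{Two supplements.}
The proof of the main result is complete, and nothing in this section is used in it.

\subsection{Convergence to a single point :}
The abstract of \cite{yb} speaks of convergence to a partial optimum, whereas the analysis there concerns the set of partial optima. The stronger reading is also true. For it we quote the nonsmooth \L ojasiewicz inequality \cite[Theorem 3.1]{bdl}, in which $\partial$ is the limiting subdifferential.

\emph{Let $F:\mathbb{R}^d\to\mathbb{R}\cup\{+\infty\}$ be semialgebraic, with a closed domain on which it is continuous, and let $0\in\partial F(x^*)$. Then there are $\theta\in[\frac12,1)$ and $\kappa>0$ such that $|F(x)-F(x^*)|^\theta\le\kappa\|\xi\|$ for all $x$ near $x^*$ and all $\xi\in\partial F(x)$.}

We follow the usual finite length argument \cite{ama,fgp}, arranged so that consecutive step sizes need not be compared.

\stm{Lemma 7.1} The sequence \eqref{alg} converges to a single partial optimum of $V$.
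\pf Let $F=V$ on $K$ and $F=+\infty$ elsewhere. Then $F$ is semialgebraic, and for $x\in K$ the set $\partial F(x)$ is $\nabla V(x)$ plus the normal cone of $K$ at $x$. Take $n$ large throughout. By \eqref{desc}, $e_n=V(x_n)-\lim_kV(x_k)$ decreases to $0$. By \eqref{vi}, the vector $\nabla V(x_{n+1})-\nabla V(x_n)-v_n$ lies in $\partial F(x_{n+1})$, and its norm is at most $2\|v_n\|$.

The limit points form a compact set, on which $V=\lim_kV(x_k)$ and, by \eqref{stat}, $0\in\partial F$. Cover this set by finitely many of the neighbourhoods above and take the largest $\theta$ and $\kappa$. This gives $e_{n+1}^\theta\le2\kappa\|v_n\|$.

Put $d_n=\|x_{n+1}-x_n\|$ and $\delta_n=e_n-e_{n+1}\le1$. By \eqref{desc}, $d_n\|v_n\|\le2\delta_n$ and $d_n^2\le2\alpha_n\delta_n\le\delta_n$. Hence
\[
d_ne_n^\theta\le d_ne_{n+1}^\theta+d_n\delta_n^{1/2}\le(4\kappa+1)\delta_n,
\qquad\text{so}\qquad
d_n\le(4\kappa+1)\int_{e_{n+1}}^{e_n}t^{-\theta}\,dt.
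\]
The last bound also holds if $e_n=0$, since then $d_n=0$. As $\theta<1$, we get $\sum_nd_n<\infty$. So $x_n$ converges, and its limit is a partial optimum by Theorem 6.1.\done

\subsection{A game in which the limit need not be a Nash equilibrium :}
Section 8 of \cite{yb} asks whether the algorithm can converge to a partial optimum that is not a Nash equilibrium profile. Take $V=f+C_1$ and the following game, in which player 1 chooses the row.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c|c|c|}\hline
 &1&2\\ \hline
1&(0,\,0)&(0,\,\frac15)\\ \hline
2&(1,\,0)&(2,\,10)\\ \hline
\end{array}
\]

\stm{Lemma 7.2} For this game there are a nonempty relatively open set $U\subseteq K$ and a number $\bar\alpha>0$ such that, if $x_0\in U$ and all $\alpha_n\le\bar\alpha$, then $V(x_n)\ge0.81$ for all $n$. The limit is then not a Nash equilibrium profile.
\pf All decimals below are exact. Write $s_i=\pi^i(2)$ and $p_{bc}=p(b,c)$. On $K$,
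\begin{align*}
V={}&2\sum_{b=1}^2\Big[\big(s_1p_{1b}-(1-s_1)p_{2b}\big)^2+\big(s_2p_{b1}-(1-s_2)p_{b2}\big)^2\Big]\\
&+(p_{11}+2p_{12})^2+\big(\tfrac15p_{11}+10p_{21}\big)^2.
\end{align*}
Let $\bar x$ be the point with $s_1=s_2=\frac1{10}$ and $(p_{11},p_{12},p_{21},p_{22})=(\frac34,0,0,\frac14)$. There $V=0.81$ and $\nabla_pV=(1.62,\,2.64,\,2.64,\,1.62)$. So near $\bar x$, moving mass from $p_{12}$ and $p_{21}$ to $p_{11}$ strictly lowers $V$. On the face $p=(1-t,0,0,t)$,
\[
V=2\sum_{i=1}^2\big[s_i^2(1-t)^2+(1-s_i)^2t^2\big]+1.04\,(1-t)^2.
\]
At $\bar x$ this function of $(s_1,s_2,t)$ has gradient zero and the positive definite Hessian
\[
\begin{pmatrix}2.5&0&-2.4\\0&2.5&-2.4\\-2.4&-2.4&8.64\end{pmatrix}.
\]
Hence $\bar x$ is a strict local minimum of $V$ on $K$.

The rest is the standard capture argument. Choose a small $\rho>0$ such that $V(x)>0.81$ for $x\in K$ with $0<\|x-\bar x\|\le2\rho$. Let $\mu>0.81$ be the minimum of $V$ on $\{x\in K:\rho\le\|x-\bar x\|\le2\rho\}$, and put
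\[
U=\{x\in K:\|x-\bar x\|<\rho,\ V(x)<\mu\},\qquad
\bar\alpha=\min\Big\{\frac1L,\ \frac{\rho}{\max_K\|\nabla V\|}\Big\}.
\]
By \eqref{vi} with $y=x_n$ we have $\|v_n\|\le\|\nabla V(x_n)\|$, so every step has length at most $\rho$. By \eqref{desc}, no step increases $V$. The iterates therefore remain in $U$, where $V\ge0.81$.\done

\section{Summary and directions for future work.}
For every finite game and each of the three objectives, the characterization of Nash equilibria and invexity follow from a constant ratio, homogeneity in $p$ and the existence of an equilibrium. Convergence to the set of partial optima follows from the projection inequality at the first slow step. With the \L ojasiewicz inequality the iterates converge to a single point, and Lemma 7.2 shows that this point need not be a Nash equilibrium profile. This is consistent with invexity, because \eqref{stat} is weaker than $\nabla V=0$.

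It would be useful to know for which classes of games every partial optimum is a zero of $V$, since on those classes the algorithm finds a Nash equilibrium from every initial point.

\begin{thebibliography}{99}
\bibitem{nash} J. Nash, Non-cooperative games, \emph{Ann. of Math.} 54 (1951), 286--295.
\bibitem{yb} V. G. Yaji and S. Bhatnagar, A bi-convex optimization problem to compute Nash equilibrium in n-player games and an algorithm, arXiv:1504.06828 (2015).
\bibitem{beck} A. Beck, \emph{First-Order Methods in Optimization}, SIAM, 2017.
\bibitem{bt} D. P. Bertsekas and J. N. Tsitsiklis, Gradient convergence in gradient methods with errors, \emph{SIAM J. Optim.} 10 (2000), 627--642.
\bibitem{lm} X. Li and A. Milzarek, A unified convergence theorem for stochastic optimization methods, arXiv:2206.03907 (2022).
\bibitem{fgp} P. Frankel, G. Garrigos and J. Peypouquet, Splitting methods with variable metric for K\L{} functions and general convergence rates, arXiv:1405.1357 (2014).
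\bibitem{brook} D. Brook, On the distinction between the conditional probability and the joint probability approaches in the specification of nearest-neighbour systems, \emph{Biometrika} 51 (1964), 481--483.
\bibitem{ekeland} I. Ekeland, On the variational principle, \emph{J. Math. Anal. Appl.} 47 (1974), 324--353.
\bibitem{gps} F. G\"ul, D. Pearce and E. Stacchetti, A bound on the proportion of pure strategy equilibria in generic games, \emph{Math. Oper. Res.} 18 (1993), 548--552.
\bibitem{bdl} J. Bolte, A. Daniilidis and A. Lewis, The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, \emph{SIAM J. Optim.} 17 (2007), 1205--1223.
\bibitem{ama} P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, \emph{SIAM J. Optim.} 16 (2005), 531--547.
\end{thebibliography}

\end{document}
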